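# Nearly Instance-Optimal Splitting for Certifying Geometric Robustness of ReLU Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Verifiers for geometric robustness cut the range of transformation parameters into splits and compute linear bounds on each. The number of splits governs their cost, yet splits are chosen heuristically. We give a splitting algorithm with a guarantee on every instance. Fix a $d$-parameter composition of affine transformations, bilinear interpolation, contrast and brightness. Let OPT be the least number of splits, each a polytope with boundedly many facets, on which every layer of the interpolation and of a ReLU network is within $\gamma$ of an affine function. Errors are measured in seminorms that make the layers nonexpansive. Our algorithm computes sound bounds of the same accuracy, affine in at most 17 features of the parameters. Its arithmetic cost is OPT forward passes, times a factor polynomial in the depth and polylogarithmic in the ratio of a Lipschitz bound to $\gamma$. Up to the same factor, it certifies networks of path norm $\Pi$ to tolerance $\gamma$ with $(1+\Pi/\gamma)^{d/2}$ passes. Under the Strong Exponential Time Hypothesis, neither this exponent nor the exponent one on OPT can be lowered.

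## 1 Introduction

To prove that a classifier withstands all rotations or translations in a given range, one must reason about a continuum of images. The DeepG method of Balunović, Baader, Singh, Gehr and Vechev [1] divides the parameter range into hyperrectangles, called splits. On each split it computes asymptotically optimal linear bounds for every pixel and hands them to a network verifier [2].

This guarantee takes the splits as given and ends at the pixels. Both restrictions matter. Precision is lost inside the network as well, and finer splits are the usual way to recover it. In a recent evaluation on MNIST rotations, shrinking the splits from $6^\circ$ to $1^\circ$ raises the certification rate from 86% to 98% [6]. With $d$ parameters, a sixfold refinement multiplies the work by $6^d$. We therefore ask: can a verifier use nearly the fewest splits that admit tight linear bounds throughout the network, and find them in time nearly proportional to their number?

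The best splits may be thin and oblique, and they depend on the kinks of all layers at once. A deep network can have exponentially many kinks, so even checking one proposed split looks difficult. We show that the answer is nevertheless yes.

The reason is a rigidity property of ReLU networks. Suppose that the activations at three inputs $x-u$, $x$ and $x+u$ look affine up to $\epsilon$ in each of $L$ nonexpansive layers. We prove that the network with its activation pattern frozen at $x$ is then accurate up to $L(L+1)\epsilon$ on the whole segment, and on the convex hull of all such segments. Every input thus has an essentially largest symmetric neighborhood on which all layers are nearly affine, and this neighborhood can be computed. Our algorithm cuts a region into pieces, grows each piece back to such a neighborhood, and discards duplicates.

**Main contributions** For a fixed composition of transformations, we obtain:

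- An exact representation of the transformed image as a ReLU network applied to at most 17 smooth features of the parameters (Lemma 1).
- An algorithm that competes, on every instance, with the best cover by bounded-facet splits that are tight at all layers. Its overhead is polynomial in the depth and polylogarithmic in the relative accuracy (Theorem 1).
- A worst-case cost with exponent $d/2$ in the path norm, at every depth, and a conditional lower bound with the same exponent for all algorithms (Theorems 2 and 3).

## 2 Related work

**Certification of geometric transformations** After [1, 2], Mohapatra et al. [3] encoded semantic perturbations as additional network layers, and Yang et al. [4] made interval bounds fast enough for training. Lemma 1 follows the idea of [3]. Later work tightened the pixel bounds [5], accelerated their computation [6] and extended them to homographies [7]. To our knowledge, none of these methods bounds its number of splits relative to the best choice.

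**Splitting in network verification** Branch and bound relies on branching heuristics [8]. Anderson et al. [9] optimize individual branching decisions against a worst-case bound on the relaxation error. Exact methods use activation regions, on which the frozen network makes no error [10, 11]. Enumerating these regions takes time exponential in the product of depth and dimension, and Froese et al. [12] prove hardness in each of the two parameters. Instance-dependent optimality is known for certified Lipschitz optimization [13], where only output values are observed. Our benchmark also allows affine bounds and splits of any orientation.

**Convex approximation** Our neighborhoods are analogues of the Macbeath regions of a convex body [14]. Hierarchies of such regions, indexed by tolerance, were developed for polytope membership queries [15, 16], and we borrow that design. Lemma 5 parallels the polynomial volume growth of Hilbert geometries of polytopes [17]. Those works require a convex body, whereas Lemma 2 supplies this structure for deep, nonconvex networks. The exponent $d/2$ for convex functions goes back to Dudley [18]. To transfer it, we use a covering theorem [19] and a variant of the difference-of-convex representation of ReLU networks [20]. Our lower bound uses the folding construction of Telgarsky [21].

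## 3 Background

**Geometric image transformations** We use the model of [1]. The parameter $\kappa=(\alpha,\beta,\mu)$ ranges over a box, which we identify with $\Omega=[0,1]^d$. Here $\alpha\ge0$ is the contrast and $\beta$ is the brightness, and either may be held fixed. The map $\mathcal T_\mu$ is a fixed composition of rotations, translations, shears and positive scalings. With unit pixel spacing and zero padding, output pixel $\xi$ of an image $p$ has the value

$$\beta+\alpha\sum_q p_q\,(1-|u-q_1|)_+\,(1-|v-q_2|)_+,\qquad (u,v)=\mathcal T_\mu^{-1}(\xi).\tag{1}$$

**Networks** A network with $L$ hidden layers computes

$$h_0=y,\qquad z_\ell=W_\ell h_{\ell-1}+b_\ell,\qquad h_\ell=\sigma_\ell(z_\ell).$$

Each coordinate of $\sigma_\ell$ is ReLU or the identity. This covers convolutions, residual connections and max pooling. The coordinates of $z_{L+1}$ are the differences between the score of the correct class and the other scores. Their minimum is the margin $f$.

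**Lemma 1.** *There is a smooth map $\varphi:\Omega\to[0,1]^D$ with $D\le17$ such that, for every image, some network with four hidden layers has the values (1) as its last hidden layer on input $\varphi(\kappa)$.*

The proof is in Appendix A.1. From now on, "the network" consists of these four layers followed by the classifier, and $X=\varphi(\Omega)$. We also allow $\varphi$ to be the identity, which gives ordinary verification in low input dimension.

**Measuring errors** Hidden layers can be rescaled without changing the classifier, so their tolerances must be tied to the weights. We give each layer a seminorm $\|\cdot\|_{(\ell)}$ that is *monotone*: $|e|\le|e'|$ coordinatewise implies $\|e\|_{(\ell)}\le\|e'\|_{(\ell)}$. The output carries the maximum norm, and we require

$$\|W_{\ell+1}e\|_{(\ell+1)}\le\|e\|_{(\ell)}\qquad(1\le\ell\le L).\tag{2}$$

We omit the index when it is clear. One may take Euclidean or maximum norms, multiplied by the product of the operator norms of the later layers. Another choice is the *path seminorms*

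$$\|e\|_{(\ell)}=\omega_\ell^T|e|,\qquad \omega_\ell^T=\mathbf 1^T|W_{L+1}|\cdots|W_{\ell+1}|,$$

where absolute values are entrywise. In every case, each later layer is a 1-Lipschitz function of $z_1$.

Fix a tolerance $\gamma>0$. Let $R\ge\gamma$ bound the Lipschitz constants of $z_1$ and $z_1\circ\varphi$, with the maximum norm on their inputs. Put

$$H=\log_2(4LR/\gamma),\qquad \lambda=L(L+1).$$

**Problem statement** Fix an integer $m\ge 2d+1$. A *split* is a convex polytope in $\Omega$ with at most $m$ facets. It is *$\epsilon$-tight* if each of $z_1\circ\varphi,\ h_1\circ\varphi,\dots,h_L\circ\varphi$ is uniformly within $\epsilon$ of some affine function of $\kappa$ on it. Define:

- $\mathrm{OPT}(\gamma)$, the least number of $\gamma$-tight splits that cover $\Omega$.
- $\mathrm{OPT}^*(\gamma)$, the least number of splits that cover $\Omega$ when each split $S$ need only be $\max\{\gamma,\min_S f\circ\varphi\}$-tight.

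The second quantity permits coarse splits where the margin is large, so $\mathrm{OPT}^*\le\mathrm{OPT}$. Neither refers to a particular verifier. Suppose that any method encloses these layers between affine lower and upper bounds whose gap has seminorm at most $2\gamma$. Taking midpoints shows that it uses at least $\mathrm{OPT}(\gamma)$ splits, even if its bounds are exactly optimal.

**Cost model** We count operations in exact real arithmetic, including rounding and root extraction of bounded degree. Let $T$ be the cost of one forward pass. We assume that all the seminorms and their subgradients can be evaluated in total time $O(T)$, as in the examples above.

Representing angles by their sines and cosines makes $X$ a semialgebraic set of constant description size. Hence a point of $X$ in a polytope with $O(D)$ facets can be found, or ruled out, in constant time. Constants may depend on $d$, $D$, $m$ and the transformation. The expression $\operatorname{poly}(L)$ denotes a polynomial of degree $O(D^2+d)$.

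**Running example** Let $\varphi$ be the identity, and consider one neuron $\mathrm{ReLU}(s(\kappa))$ with $s(\kappa)=\sum_i\kappa_i-d/2$. Errors are measured by absolute value. Cutting along $s=0$ shows that $\mathrm{OPT}(\gamma)\le2$ for all $\gamma$.

## 4 Nearly optimal splits via cutting and regrowing

**Motivation** In branch and bound, a badly oriented cut is inherited by all of its descendants. We avoid this by using cuts only to choose sample points. The region attached to a sample point is computed afresh from the network, and it may extend beyond its parent.

**Step 1: Freeze the activation pattern** Fix $x\in\mathbb R^D$. Let $P_\ell$ be the diagonal matrix with entry 0 at the ReLU units where $z_\ell(x)$ is negative, and entry 1 elsewhere. The frozen network consists of the affine maps

$$a_1=z_1,\qquad a_{\ell+1}=W_{\ell+1}P_\ell a_\ell+b_{\ell+1}.$$

They satisfy $a_\ell(x)=z_\ell(x)$. Let $f^x$ be the minimum coordinate of $a_{L+1}$. Define

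$$\rho_\ell(t)=\sigma_\ell(t)-P_\ell t,\qquad V_x(y)=\sum_{\ell=1}^L\|\rho_\ell(a_\ell(y))\|.$$

Each coordinate of $\rho_\ell$ is $\mathrm{ReLU}(t_j)$, $\mathrm{ReLU}(-t_j)$ or zero, so it is nonnegative, convex and 1-Lipschitz. Since the seminorms are monotone, $V_x$ is convex. Also $V_x(x)=0$.

The next lemma says that $V_x$ is a sound error bound, and that it is small whenever the layers are nearly affine.

**Lemma 2.**

*(a) For all $y$ and $\ell$, both $\|h_\ell(y)-P_\ell a_\ell(y)\|$ and $|f(y)-f^x(y)|$ are at most $V_x(y)$.*

*(b) If $\|h_\ell(x+u)+h_\ell(x-u)-2h_\ell(x)\|\le\epsilon$ for all $1\le\ell\le L$, then $V_x(x\pm u)\le\lambda\epsilon$.*

*Proof.* (a) We have

$$h_\ell-P_\ell a_\ell=\sigma_\ell(z_\ell)-\sigma_\ell(a_\ell)+\rho_\ell(a_\ell),\qquad z_{\ell+1}-a_{\ell+1}=W_{\ell+1}(h_\ell-P_\ell a_\ell).$$

By monotonicity and (2), layer $\ell$ adds at most $\|\rho_\ell(a_\ell)\|$ to the error, which starts at zero.

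(b) Write $\Delta g=g(x+u)+g(x-u)-2g(x)$. Then $\Delta z_1=0$, and $\|\Delta z_\ell\|\le\epsilon$ by (2). Let $w_\ell=\rho_\ell(z_\ell)=h_\ell-P_\ell z_\ell$. Since $w_\ell(x)=0$,

$$w_\ell(x+u)+w_\ell(x-u)=\Delta h_\ell-P_\ell\Delta z_\ell.$$

Both vectors on the left are nonnegative, so each has seminorm at most $2\epsilon$. At the points $x\pm u$, the identity

$$z_{\ell+1}-a_{\ell+1}=W_{\ell+1}\big(P_\ell(z_\ell-a_\ell)+w_\ell\big)$$

gives $\|z_\ell-a_\ell\|\le2(\ell-1)\epsilon$ by induction. Hence $\|\rho_\ell(a_\ell)\|\le\|w_\ell\|+\|z_\ell-a_\ell\|\le2\ell\epsilon$. Summing over $\ell$ proves the claim. ∎

**Step 2: Grow a neighborhood** Define

$$B_\epsilon(x)=\{u\in[-2,2]^D:\ V_x(x+u)\le\epsilon,\ V_x(x-u)\le\epsilon\}.$$

This set is convex and symmetric about the origin. The activation pattern may change many times as $x$ moves, but the shape of $B_\epsilon(x)$ changes slowly.

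**Lemma 3.**

*(a) $B_\epsilon(x)$ contains every $u$ with $\|u\|_\infty\le\min\{2,\epsilon/(LR)\}$.*

*(b) $B_\epsilon(x)\subseteq B_{t\epsilon}(x)\subseteq tB_\epsilon(x)$ for $t\ge1$.*

*(c) If $y\in x+\frac12B_\epsilon(x)$, then $B_\epsilon(x)\subseteq8\lambda B_\epsilon(y)$.*

*Proof.* Each $a_\ell$ is $R$-Lipschitz, so $V_x$ is $LR$-Lipschitz. This gives (a). Convexity and $V_x(x)=0$ give (b).

For (c), let $u\in\frac12B_\epsilon(x)$. The points $y$ and $y\pm u$ lie in $x+B_\epsilon(x)$. By Lemma 2(a), every $h_\ell$ is within $\epsilon$ of an affine map there, so its second difference is at most $4\epsilon$. Lemma 2(b), applied at $y$, gives $u\in B_{4\lambda\epsilon}(y)\subseteq4\lambda B_\epsilon(y)$. ∎

**Step 3: Round to a tile** Many sample points produce almost the same neighborhood. To detect this cheaply, we round neighborhoods to a discrete family of scaled and sheared cubes. A *tile* is a set

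$$\{\Gamma(Ut+n):t\in[-1,1]^D\}.$$

Here $\Gamma$ is diagonal with integer powers of two as entries, and $U$ is lower triangular with unit diagonal. All entries of $U$ and of the vector $n$ are multiples of $1/(2D)$.

**Lemma 4.** *There is a constant $c>0$, depending only on $D$, with the following properties.*

*(a) For $\epsilon\ge\gamma/2$, one can compute in time $O(HT)$ a tile $\tau_\epsilon(x)$ with*

$$x+cB_\epsilon(x)\subseteq\tau_\epsilon(x)\subseteq x+\tfrac12B_\epsilon(x).$$

*(b) For $M\ge2$, at most $O(M^{O(D^2)})$ tiles lie in $x+MB_\epsilon(x)$ and contain a translate of $M^{-1}B_\epsilon(x)$.*

The proof is in Appendix A.2. Algorithm 1 combines the three steps, with $K=\lceil16\lambda/c\rceil$. Cutting a tile means dividing each of its $D$ edge directions into $K$ equal parts.

**Algorithm 1** Cutting and regrowing

```
 1: Input: network, tolerance γ, mode RELAX or CERTIFY
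 2: ε := the least γ·2^k (k an integer) that is at least 2LR
 3: cut [0,1]^D into K^D equal cubes
 4: Y := one point of X from each cube that meets X
 5: repeat
 6:     𝒬 := the pairs (τ_ε(x), x) for x in Y, one pair per distinct tile
 7:     if RELAX and ε = γ then return 𝒬
 8:     Y := ∅
 9:     for each (Q, x) in 𝒬 and each of the K^D parts q of Q do
10:         RELAX:   add to Y one point of X ∩ q, if there is one
11:         CERTIFY: add to Y one y in X ∩ q with f^x(y) ≤ ε, if there is one
12:     if Y = ∅ then return "robust"
13:     if ε = γ/2 then return any point of Y
14:     ε := ε/2
```

**Running example** Here $B_\epsilon(x)$ is the slab $|\sum_i u_i|\le|s(x)|+\epsilon$, clipped to $[-2,2]^d$. Points on the same side of the kink, with comparable values of $|s(x)|+\epsilon$, produce only a bounded number of tiles. Each round therefore has $O(H)$ tiles, all elongated along the kink.

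**Near-optimality on every instance** This behavior is general: all points of a tight split together produce only a few distinct tiles.

**Theorem 1.** *Fix the transformation and the facet bound $m$. For every image, every ReLU network and all monotone seminorms satisfying (2), the following hold in the cost model of Section 3.*

*(a) In mode RELAX, Algorithm 1 covers $X$ by at most*

$$\operatorname{poly}(L)\,H^d\,\mathrm{OPT}(\gamma)$$

*tiles. On each tile, the associated frozen network approximates every layer to within $\gamma$. The running time is at most $\operatorname{poly}(L)\,H^{d+2}\,\mathrm{OPT}(\gamma)\,T$.*

*(b) In mode CERTIFY, it either proves that $f>0$ on $X$ or returns a point of $X$ with $f\le\gamma$. The running time is at most*

$$\operatorname{poly}(L)\,H^{d+2}\,\mathrm{OPT}^*(\gamma)\,T.$$

The proof is in Appendix A.3. The bounds in (a) are affine in $\varphi(\kappa)$, so they come from a larger class than the bounds defining OPT. The proof also shows near-optimality within that larger class, with $H^D$ in place of $H^d$.

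## 5 Comparison and limits

**Comparison with hyperrectangles** No method that uses axis-parallel splits has a guarantee like Theorem 1(a) when $d\ge2$, however it chooses the splits and the bounds.

**Proposition 1.** *In the running example, $\mathrm{OPT}(\gamma)\le2$, but every cover by $\gamma$-tight axis-parallel boxes has at least a constant times $\gamma^{-(d-1)}$ members.*

*Proof.* Suppose such a box contains points $x,y$ with $s(x)=s(y)=0$. It also contains their coordinatewise maximum and minimum, where $s$ equals $\pm\|x-y\|_1/2$. At the midpoint of these two points, $s=0$. The second difference of the neuron is thus $\|x-y\|_1/2$, and tightness bounds it by $4\gamma$. So each box meets the hyperplane $s=0$ in a set of diameter at most $8\gamma$. ∎

**Comparison with Lipschitz optimization** A split of diameter $\delta$ in the maximum norm is $R\delta$-tight, using constant approximations. Hence $\mathrm{OPT}^*(\gamma)$ is at most the size of any cover whose splits satisfy $R\operatorname{diam}(S)\le\max\{\gamma,\min_S f\circ\varphi\}$. Theorem 1(b) therefore also competes with the best adaptive grid of this kind.

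**Worst-case cost** The *path norm* is $\Pi=\mathbf 1^T|W_{L+1}|\cdots|W_1|\mathbf 1$. It bounds the factor by which interval propagation widens its input. Interval propagation on a uniform grid thus reaches tolerance $\gamma$ with $O((1+\Pi/\gamma)^d)$ splits. Our algorithm halves the exponent.

**Theorem 2.** *For a fixed transformation and the path seminorms,*

$$\mathrm{OPT}(\gamma)=O\big((1+L^2\Pi/\gamma)^{d/2}\big).$$

*Consequently, Algorithm 1 runs in time $\operatorname{poly}(L)\,(1+\Pi/\gamma)^{d/2}\log^{d+2}(2+\Pi/\gamma)\,T$.*

**Limits for all algorithms** The Strong Exponential Time Hypothesis (SETH) [22] states that for every $\eta>0$ there is a $k$ such that $k$-SAT on $N$ variables cannot be decided in time $O(2^{(1-\eta)N})$.

**Theorem 3.** *Fix an image and a $d$-parameter transformation such that some $d$ output pixels jointly take a set of values with nonempty interior in $\mathbb R^d$. Consider ReLU classifiers with rational weights and encoding length $\mathsf s$. Assume SETH and let $\eta>0$. No algorithm distinguishes $\min_X f\ge1$ from $\min_X f\le-1$ in time*

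$$(1+\Pi)^{d/2-\eta}\,\mathsf s^{O(1)}\qquad\text{or}\qquad \mathrm{OPT}(1/2)^{1-\eta}\,\mathsf s^{O(1)},$$

*where OPT uses the path seminorms.*

Algorithm 1 with $\gamma=1/2$ distinguishes these two cases. Appendix B proves both theorems.

**Scope** The benchmark requires tightness at every layer, including the interpolation layers. On a particular instance, a verifier may need fewer than $\mathrm{OPT}^*$ splits by tolerating loose hidden bounds or by exploiting cancellations that the seminorms ignore. Theorem 3 excludes a polynomial gain only in the worst case. Our upper bounds count arithmetic operations, while Theorem 3 concerns the usual bit model. The constants and the degree of $\operatorname{poly}(L)$ are large, and we report no experiments.

## 6 Conclusion

For a fixed geometric transformation, the cost of bounding all layers of a ReLU network tightly is close to the least number of splits on which such bounds exist. One algorithm attains this cost on every instance, up to factors polynomial in depth and polylogarithmic in relative accuracy. It rests on the fact that near-affinity of all layers at three points certifies near-affinity on a segment, and that these certificates combine convexly. Reducing the overhead to a practical level remains open.

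## A Additional details of the method

### A.1 Proof of Lemma 1

For $\alpha\ge0$ and all real $u,v$,

$$\alpha(1-|u|)_+(1-|v|)_+=\mathrm{ReLU}\Big(\min_{s,t\in\{-1,1\}}\alpha(1+su)(1+tv)\Big).\tag{3}$$

If $|u|,|v|\le1$, all factors are nonnegative and the minimum equals the left side. If $|u|>1$, one candidate is $\alpha(1-|u|)(1+|v|)\le0$, so both sides vanish. The case $|v|>1$ is symmetric.

The map $\mathcal T_\mu^{-1}$ is affine. Let $r,r'\in\mathbb R^3$ be the rows of its $2\times3$ matrix, and set

$$\varphi(\kappa)=\big(\alpha\,(1,r)\otimes(1,r'),\ \beta\big)\in\mathbb R^{17}.$$

For every output pixel $\xi$ and source pixel $q$, each product $\alpha(1+s(u-q_1))(1+t(v-q_2))$ is linear in $\varphi(\kappa)$. Since $\min(a,b)=a-\mathrm{ReLU}(a-b)$, two layers compute the minimum in (3). A third applies the outer ReLU. Identity units carry $\beta$, and a fourth layer of identity units forms the sum (1). Pairs $(\xi,q)$ that never contribute may be omitted. Finally, we rescale $\varphi$ affinely into the unit cube and absorb the inverse rescaling into the first layer. ∎

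### A.2 Proof of Lemma 4

We use ellipsoidal rounding [23, Section 4.6]. Suppose a convex body in $\mathbb R^D$ contains a ball of radius $r_0$, lies in a known ball of radius $r_1$, and has a separation oracle. For fixed $D$, the shallow-cut method uses $O(1+\log(r_1/r_0))$ oracle calls and operations to find an ellipsoid inside the body whose concentric dilate by $(D+1)\sqrt D$ contains the body. If the body is symmetric about the origin, both inclusions survive moving the center to the origin.

The frozen network is computed in time $O(T)$. Values and subgradients of $V_x$ then give a separation oracle for $B=B_\epsilon(x)$ at cost $O(T)$ per call. By Lemma 3(a), $O(H)$ calls suffice. Write $\mathcal C=[-1,1]^D$. Rescaling a Cholesky factor of the ellipsoid gives a lower triangular matrix $A$ with positive diagonal such that

$$3A\mathcal C\subseteq B\subseteq C_0A\mathcal C,\tag{4}$$

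where $C_0$ depends only on $D$.

For a tile $Q$ with data $(\Gamma,U,n)$, we have

$$A^{-1}(Q-x)=E\mathcal C+e,\qquad E=A^{-1}\Gamma U,\qquad e=A^{-1}(\Gamma n-x).$$

The matrix $E$ is lower triangular, with diagonal entries $\theta_i=\Gamma_{ii}/A_{ii}$. Fix $\Gamma$ and the first $i-1$ rows of $(U,n)$. As row $i$ varies, the numbers $E_{ij}$ for $j<i$, and $e_i$, range independently over arithmetic progressions of step $\theta_i/(2D)$.

(a) Choose $\Gamma$ so that $1/2<\theta_i\le1$. Row by row, choose $(U,n)$ so that all off-diagonal entries of $E$ and all entries of $e$ are at most $1/(4D)$ in absolute value. Their absolute values sum to at most $1/4$ in each row, so $E\mathcal C+e\subseteq\frac54\mathcal C$. Conversely, if $\|w\|_\infty\le1/4$, forward substitution in $Et+e=w$ gives $|t_i|\le(1/4+1/4)/\theta_i\le1$. Thus

$$\tfrac14A\mathcal C\subseteq Q-x\subseteq\tfrac54A\mathcal C.$$

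By (4), the claim holds with $c=1/(4C_0)$.

(b) Put $M'=C_0M$. By (4), the set $E\mathcal C+e$ lies in $M'\mathcal C$ and contains a translate of $\mathcal C/M'$. The first fact bounds every entry of $E$ and $e$ by $M'$. By symmetry and convexity, the second gives $\mathcal C/M'\subseteq E\mathcal C$. So the entries of $E^{-1}$ are also bounded by $M'$, and $1/M'\le\theta_i\le M'$.

Each $\Gamma_{ii}$ therefore has $O(\log M')$ possible values. Given $\Gamma$ and the earlier rows, each free entry of $(U,n)$ has at most $4DM'^2+1$ possible values. There are $O(D^2)$ free entries. ∎

### A.3 Proof of Theorem 1

We use the classical centroid inequality: a nonnegative affine function on a $k$-dimensional convex body is at most $k+1$ times its value at the centroid.

**Lemma 5.** *Let $\epsilon\ge\gamma/2$, and let $S$ be a $4\epsilon$-tight split. As $\kappa$ ranges over $S$, the tile $\tau_\epsilon(\varphi(\kappa))$ takes at most $\operatorname{poly}(L)H^d$ values.*

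*Proof.* Work in the affine hull of $S$, and let $o$ be its centroid. Write $S=\{\psi_i\ge0\text{ for all }i\}$ with at most $m$ affine functions, normalized by $\psi_i(o)=1$. Put

$$\delta=\min\{1/2,\epsilon/R\},\qquad \bar\kappa=(1-\delta)\kappa+\delta o.$$

For $\kappa\in S$ we have $\delta\le\psi_i(\bar\kappa)\le d+1$.

Call $\kappa$ and $\kappa'$ equivalent if, for every $i$, the values $\psi_i(\bar\kappa)$ and $\psi_i(\bar\kappa')$ lie in the same interval $[(3/2)^j,(3/2)^{j+1})$ with $j\in\mathbb Z$. The classes are determined by $O(H)$ hyperplanes in dimension at most $d$, so there are $O(H^d)$ of them. It suffices to show that one class produces $\operatorname{poly}(L)$ tiles.

Let $\kappa$ and $\kappa'$ be equivalent. Then $|\psi_i(\bar\kappa')-\psi_i(\bar\kappa)|\le\psi_i(\bar\kappa)/2$ for all $i$, so both points

$$\kappa_\pm=\bar\kappa\pm2(\bar\kappa'-\bar\kappa)$$

belong to $S$. Put $x=\varphi(\kappa)$, $y=\varphi(\kappa')$ and $u=2(y-x)$. Let $g$ and $g_\ell$ be affine maps within $4\epsilon$ of $z_1\circ\varphi$ and $h_\ell\circ\varphi$ on $S$.

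Since $R\delta\le\epsilon$, we have

$$\|z_1(x)-g(\bar\kappa)\|\le5\epsilon,\qquad\|z_1(y)-g(\bar\kappa')\|\le5\epsilon,\qquad\|h_\ell(x)-g_\ell(\bar\kappa)\|\le5\epsilon.$$

The points $x\pm u$ are affine combinations of $x$ and $y$ whose coefficients have absolute sum at most 5. The points $\kappa_\pm$ are the same combinations of $\bar\kappa$ and $\bar\kappa'$. As $z_1$ is affine, $z_1(x\pm u)$ is within $25\epsilon$ of $g(\kappa_\pm)$, and hence within $29\epsilon$ of $z_1(\varphi(\kappa_\pm))$.

Each $h_\ell$ is a 1-Lipschitz function of $z_1$, so $h_\ell(x\pm u)$ is within $33\epsilon$ of $g_\ell(\kappa_\pm)$. The midpoint of $\kappa_+$ and $\kappa_-$ is $\bar\kappa$. Therefore

$$\|h_\ell(x+u)+h_\ell(x-u)-2h_\ell(x)\|\le76\epsilon.$$

Let $\epsilon'=76\lambda\epsilon$. Since $\|u\|_\infty\le2$, Lemma 2(b) gives $u\in B_{\epsilon'}(x)$, that is, $y\in x+\frac12B_{\epsilon'}(x)$. By Lemma 3,

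$$y-x\in38\lambda B_\epsilon(x),\qquad B_\epsilon(x)\subseteq B_{\epsilon'}(x)\subseteq8\lambda B_{\epsilon'}(y)\subseteq608\lambda^2B_\epsilon(y).$$

The same holds with $x$ and $y$ exchanged. Now fix $\kappa$ and let $\kappa'$ range over its class. For some $M=O(\lambda^2)$, every tile $\tau_\epsilon(y)$ lies in $x+MB_\epsilon(x)$ and contains a translate of $M^{-1}B_\epsilon(x)$. Lemma 4(b) completes the proof. ∎

**Coverage** In the first round, Lemma 3(a) gives $B_\epsilon(x)=[-2,2]^D$. Each tile contains the small cube from which its sample point was taken, so the tiles cover $X$.

Consider a pair $(Q,x)$ at tolerance $\epsilon$, a part $q$ of $Q$, and a point $y\in q$. Since $Q\subseteq x+\frac12B_\epsilon(x)$, Lemma 3 gives

$$q-y\subseteq\frac{Q-Q}{K}\subseteq\frac{B_\epsilon(x)}{K}\subseteq\frac{16\lambda}{K}B_{\epsilon/2}(y)\subseteq cB_{\epsilon/2}(y).$$

Hence the tile grown from $y$ in the next round contains $q$.

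In mode RELAX, it follows that the tiles cover $X$ in every round. On a returned tile we have $V_x\le\gamma$, and Lemma 2(a) gives the stated accuracy.

In mode CERTIFY, a point $y'\in X\cap Q$ with $f(y')\le0$ satisfies $f^x(y')\le\epsilon$. The part containing it therefore contributes a sample point, and $y'$ remains covered. Thus the answer "robust" is sound. Every point added in line 11 satisfies

$$f(y)\le2\epsilon.\tag{5}$$

In particular, a point returned in line 13 has $f\le\gamma$.

**Number of tiles** The first round has at most $K^D=\operatorname{poly}(L)$ tiles. Consider a later round, with tolerance $\epsilon\ge\gamma/2$.

In mode RELAX, every split of a cover attaining $\mathrm{OPT}(\gamma)$ is $4\epsilon$-tight. Every sample point lies in the image of one of these splits under $\varphi$. By Lemma 5, the round has at most $\operatorname{poly}(L)H^d\,\mathrm{OPT}(\gamma)$ tiles.

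In mode CERTIFY, fix a cover attaining $\mathrm{OPT}^*(\gamma)$. By (5) for the previous round, each sample point $\varphi(\kappa)$ has margin at most $4\epsilon$. A split $S$ of the cover containing $\kappa$ thus satisfies $\max\{\gamma,\min_Sf\circ\varphi\}\le4\epsilon$, so it is $4\epsilon$-tight. Applying Lemma 5 to these splits gives at most $\operatorname{poly}(L)H^d\,\mathrm{OPT}^*(\gamma)$ tiles.

**Running time** There are $O(H)$ rounds, and each tile has $K^D$ parts. Searching one part takes one constant-time query per output coordinate, hence time $O(T)$. Computing a tile takes time $O(HT)$. A uniform grid shows that $\mathrm{OPT}(\gamma)=O((R/\gamma)^d)$, so the logarithm of the number of tiles is $O(H)$. Removing duplicates by sorting therefore costs $O(H)$ per sample point. Multiplying these bounds proves the theorem. ∎

**Splits in feature space** Lemma 5 also applies with $\varphi$ replaced by the identity on $[0,1]^D$. Consider any cover of $X$ by bounded-facet polytopes in $[0,1]^D$ on which all layers are within $\gamma$ of affine maps. The same count shows that mode RELAX returns at most $\operatorname{poly}(L)H^D$ times as many tiles as this cover has members.

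## B Additional details for the worst-case bounds

### B.1 Proof of Theorem 2

We use the following theorem of Arya, da Fonseca and Mount [19]. Let $\mathcal K\subset\mathbb R^k$ be a convex body with centroid at the origin, and let $0<\delta\le1$. Then $\mathcal K$ can be covered by $2^{O(k)}\delta^{-(k-1)/2}$ convex bodies $Q$ such that $Q^{(2)}\subseteq(1+\delta)\mathcal K$. Here $Q^{(2)}$ is the dilate of $Q$ by a factor 2 about its own centroid.

We may assume $\Pi>0$, since otherwise $\Omega$ itself is $0$-tight.

**A convex function that controls all layers** Let $r_\ell=|W_\ell|\cdots|W_1|\mathbf 1$. Its entries bound the Lipschitz constants of the coordinates of $z_\ell$, $h_\ell$ and $h_\ell-z_\ell$. Moreover, $\omega_\ell^Tr_\ell=\Pi$. Define

$$c_0=0,\qquad c_\ell=|W_\ell|c_{\ell-1}+h_\ell-z_\ell.$$

By induction, $c_\ell$ has coordinatewise Lipschitz bounds $\ell r_\ell$.

We claim that $c_\ell\pm h_\ell$ is convex in each coordinate. This holds for $\ell=0$. If it holds for $\ell-1$, then $e=|W_\ell|c_{\ell-1}$ makes $e\pm z_\ell$ convex. We have $c_\ell-h_\ell=e-z_\ell$. The sum $c_\ell+h_\ell$ equals $\max\{e+z_\ell,e-z_\ell\}$ at ReLU units and $e+z_\ell$ at identity units. This proves the claim.

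A convex function that is $r$-Lipschitz in the maximum norm is a supremum of affine functions whose gradients have $\ell_1$ norm at most $r$. Its composition with $\varphi$ therefore becomes convex on adding $Cr\|\kappa\|_2^2$, where $C$ bounds the Hessians of the coordinates of $\varphi$. Put

$$G_0=Cr_1\|\kappa\|_2^2,\qquad G_\ell=c_\ell\circ\varphi+C(L+1)r_\ell\|\kappa\|_2^2.$$

Then $G_0\pm z_1\circ\varphi$ and $G_\ell\pm h_\ell\circ\varphi$ are coordinatewise convex. By averaging, so are $G_0$ and $G_\ell$. The function

$$G=\omega_1^TG_0+\sum_{\ell=1}^L\omega_\ell^TG_\ell$$

is convex on $\Omega$ and has a Lipschitz bound $\Lambda=O(L^2\Pi)$.

On a simplex, let $\mathcal I$ denote affine interpolation at the vertices. Convexity gives $|\mathcal I(h_\ell\circ\varphi)-h_\ell\circ\varphi|\le\mathcal IG_\ell-G_\ell$ coordinatewise, and likewise for $z_1\circ\varphi$ and $G_0$. Hence a simplex is $\gamma$-tight whenever $\mathcal IG-G\le\gamma$ on it.

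**Covering the graph** Extend $G/\Lambda$ to a convex 1-Lipschitz function $F$ on $\mathbb R^d$. Apply the covering theorem, with dilation about the centroid, to

$$\mathcal K=\{(\kappa,t):\kappa\in\Omega,\ F(\kappa)\le t\le1+\max\nolimits_\Omega F\}.$$

We obtain $O(\delta^{-d/2})$ bodies. Since $\mathcal K$ has diameter $O(1)$, every point of its $(1+\delta)$-dilate satisfies $t\ge F(\kappa)-C_1\delta$ for a constant $C_1$.

Suppose a body $Q$ contains a graph point $p_0=(\kappa_0,F(\kappa_0))$. Let $\psi$ be an affine function supporting $F$ at $\kappa_0$, and put $A(\kappa,t)=t-\psi(\kappa)+C_1\delta$. On $Q^{(2)}$,

$$0\le F(\kappa)-\psi(\kappa)\le A(\kappa,t).$$

Let $o$ be the centroid of $Q$. Since $2p_0-o\in Q^{(2)}$, we have $A(o)\le2A(p_0)=2C_1\delta$. The centroid inequality gives $A\le C_2\delta$ on $Q^{(2)}$, where $C_2=2(d+2)C_1$.

There is a polytope with $O(1)$ vertices between $Q$ and $Q^{(2)}$. Indeed, after an affine change of coordinates, $Q$ lies between balls of radii 1 and $O(1)$ about its centroid. We may then take the convex hull of the grid cubes of diameter 1 that meet $Q$.

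Project this polytope to parameter space, intersect it with $\Omega$, and triangulate. This gives $O(1)$ simplices on which $0\le F-\psi\le C_2\delta$, and hence $\mathcal IG-G\le C_2\Lambda\delta$. The bodies cover the graph of $F$ over $\Omega$, so these simplices cover $\Omega$.

Choosing $\delta=\min\{1,\gamma/(C_2\Lambda)\}$ proves the bound on OPT. The running time follows from Theorem 1, because we may take $R=O(\gamma+\Pi)$. ∎

### B.2 Proof of Theorem 3

By assumption, a fixed rational affine function of $d$ pixels takes all values in $[0,1]^d$ as $\kappa$ varies. Call its coordinates $t_{1,0},\dots,t_{d,0}$.

Take a $k$-CNF formula on $N$ variables and let $r=\lceil N/d\rceil$. After adding unused variables, index the variables by pairs $(i,j)$ with $1\le i\le d$ and $1\le j\le r$. The classifier computes

$$v_{i,j}^\pm=\mathrm{ReLU}\big(\pm(2t_{i,j-1}-1)\big),\qquad t_{i,j}=1-v_{i,j}^+-v_{i,j}^-.$$

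Give the positive and negative literals of variable $(i,j)$ the values $2^{r-j+1}v_{i,j}^+$ and $2^{r-j+1}v_{i,j}^-$. Identity units carry these values to the last hidden layer. The margin is

$$f=-1+2\sum_{\text{clauses }C}\mathrm{ReLU}\Big(1-\sum_{l\in C}\operatorname{value}(l)\Big).$$

At any input, at most one literal of each variable has a positive value. If the formula is unsatisfiable, some clause therefore has only zero values, and $f\ge1$.

Suppose instead that the formula has a satisfying assignment. Set $t_{i,r}=1/2$ and work backwards. Put $t_{i,j-1}=1-t_{i,j}/2$ if variable $(i,j)$ is true, and $t_{i,j-1}=t_{i,j}/2$ otherwise. These numbers satisfy the forward recursion, and some $\kappa\in\Omega$ attains their initial values. Each $t_{i,j}$ is a multiple of $2^{-(r-j+1)}$ in $(0,1)$. The true literal of $(i,j)$ thus has value $2^{r-j+1}(1-t_{i,j})\ge1$. All clause units vanish, so $f=-1$.

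The network has depth $O(N)$ and encoding length polynomial in $N$. The path norm up to $v_{i,j}^\pm$ is $O(4^j)$, as the fixed interpolation layers contribute a constant factor. Each literal value has path norm $O(2^{r+j})=O(4^r)$. Hence

$$\Pi\le4^{N/d}N^{O(1)},\qquad \mathrm{OPT}(1/2)\le2^NN^{O(1)},$$

where the second bound follows from Theorem 2.

We may assume $\eta<1/2$. The two running times in the theorem would decide $k$-SAT in time $2^{(1-2\eta/d)N}N^{O(1)}$ and $2^{(1-\eta)N}N^{O(1)}$, respectively. The saving in the exponent does not depend on $k$, which contradicts SETH. ∎
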